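# Fees and Mismatch under Time-Varying Job-Switching Costs: A Sharp Two-to-One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the loss caused by time-varying job-switching costs divides between the fees paid and the value given up by staying in the wrong job. For small, slowly varying costs the classical division is two to one. We show that this ratio is an upper bound.

We first treat the linearized model: the state is a driftless Brownian motion, the gain from the better job is linear, and agents are spread uniformly over the state and choose their first job freely. For all deterministic, continuous, positive costs, of any size and any speed of variation, optimal fees are at most twice the mismatch. The classical small-cost formula bounds the total loss from above, and a rule that ignores future costs already meets this bound. Without discounting, speeding up a periodic schedule never raises the long-run loss.

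In the dual problem of the consumption–investment model of Ha, Jeon and Ok, with costs at most $\epsilon$, the two-to-one inequality and the upper bound hold up to errors $o(\epsilon^{2/3})$ that are uniform over all schedules. The constants are sharp.

## 1. Introduction

The cost of changing jobs depends on when the change is made. Yang and Jeon [14] solved a finite-horizon problem of consumption, investment and job switching with constant costs. Ha, Jeon and Ok [7] allowed the costs to depend on time and proved regularity of the two free boundaries of the resulting double obstacle problem. Related models treat many jobs [6] and housing moves with time-dependent costs [2].

These works describe when the agent switches. We ask what the costs take from her. Part of her loss consists of *fees*, which may be revenue for someone else. The rest is *mismatch*, the value lost while she stays in the inferior job. Can a well-chosen schedule collect more fees per unit of mismatch than a constant one?

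For small costs there is a classical calculation. Dixit [3] found that the inaction band is proportional to the cube root of the cost. For transaction costs, Rogers [11] separated the two sources of loss (see also [8]). Kallsen and Muhle-Karbe [9] showed by formal asymptotics that two thirds of the loss is paid as costs, even for time-varying spreads. Cai, Rosenbaum and Tankov [1] proved asymptotic lower bounds for tracking problems with continuous cost coefficients.

However, these results fix the shape of the costs and send their level $\epsilon$ to zero. The costs are then almost constant during a typical job spell, whose length is of order $\epsilon^{2/3}$, and they can be frozen. Hiring seasons and temporary subsidies need not be so slow. When the costs move within a spell, the agent times her switches, and the two-to-one division can fail (Theorem 6.3).

We prove that it fails in one direction only. Throughout, the costs are deterministic, continuous and positive, and they may differ between the two directions. For the linearized population model of Problem 3.1, we show that

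$$\text{fees}\ \le\ 2\times\text{mismatch}$$

for every schedule and every cost level (Theorem 5.2). In the same model, the frozen-cost formula is a non-asymptotic upper bound for the loss (Theorem 5.3), and the undiscounted long-run loss from a periodic schedule is nonincreasing in its frequency (Theorem 5.4).

For the dual problem of [7] with costs at most $\epsilon$, the inequality holds with error $O(\epsilon^{3/4}\log(1/\epsilon))$, uniformly in the schedule (Theorem 6.2). Hence, among schedules of a given order of magnitude and for a given loss, no time variation collects more at leading order than constant costs. To our knowledge, no bound of this kind has been proved without a separation of time scales.

The main difficulty is that the free boundaries are unknown and may move arbitrarily. We overcome it with an estimate valid for every pair of boundaries (Lemma 5.1). It rests on two facts: the heat flow in $\mathbb R^3$ preserves radial monotonicity, and the time average of a nonnegative subcaloric function that starts from zero is convex.

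Several other ideas are borrowed. The representation of the population by one reflected process is Siegmund duality [12], and it expresses the link between switching and singular control in [5]. Reading a sharp bound as the endpoint of a monotonicity formula follows Stubbe's work on Lieb–Thirring inequalities [13]. Monotonicity in frequency has a counterpart for principal eigenvalues of periodic parabolic operators [10].

Section 2 recalls the model, and Section 3 introduces its linearization. Section 4 studies the double obstacle problem with finitely many switching dates. Section 5 proves the exact inequalities, and Section 6 returns to the agent of [7].

## 2. Model

We use the model of [7] in its dual form. The agent works until $T$ in job $0$, which pays more, or in job $1$, which leaves more leisure. Leaving job $i$ at time $t$ costs $\phi_i(t)$. Let $r>0$ be the interest rate, $\beta$ the subjective discount rate, $\theta\ne0$ the market price of risk, and $\gamma_1>0$ the risk aversion for consumption.

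Under the risk-neutral measure, the logarithm of the marginal value of wealth is
$$X_t=\ln y+(\beta-r+\theta^2/2)t+|\theta|B_t,$$
where $B$ is a Brownian motion. Holding job $0$ rather than job $1$ is worth $U(X_t)$ per unit time, where $U(x)=D-Ae^{-x/\gamma_1}$, $D>0$ is the income gap, and $A>0$.

Let $x^*$ be the zero of $U$ and put $Z=(X-x^*)/|\theta|$. We measure money in units of $|\theta|D/\gamma_1$. Then
$$Z_t=z+\nu t+B_t,\qquad U(X_t)=f(Z_t),\qquad f(z)=\frac{1-e^{-\varrho z}}{\varrho},$$
with $\nu=(\beta-r+\theta^2/2)/|\theta|$ and $\varrho=|\theta|/\gamma_1$.

**Assumption 2.1.** The schedule $\phi=(\phi_0,\phi_1)$ is deterministic, continuous and positive.

The conditions that [7] imposes on the derivatives of the costs are not needed. We write
$$h(t)=\big(\tfrac34(\phi_0(t)+\phi_1(t))\big)^{1/3}.$$

A strategy is an adapted, left-continuous, $\{0,1\}$-valued process $\eta$ with finitely many jumps. Its fees and its mismatch are
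$$F=\mathbb E\sum_{t<T:\ \eta_{t+}\ne\eta_t}e^{-rt}\phi_{\eta_t}(t),\qquad M=\mathbb E\int_0^Te^{-rt}\big(f(Z_t)^+\eta_t+f(Z_t)^-(1-\eta_t)\big)dt. \tag{2.1}$$

**Problem 2.1.** Given $z\in\mathbb R$ and $j\in\{0,1\}$, find $\Lambda(\phi)=\inf\{F+M:\eta_0=j\}$.

The dual value $J(j,y)$ of [7, Problem 3.1] equals the dual value with free switching minus $y(|\theta|D/\gamma_1)\Lambda(\phi)$. The two problems therefore have the same optimal strategies, and $\Lambda$ is the loss in money at time zero. For the existence of optimal strategies see [4].

## 3. Derivation of the Linearized Switching Problem

When the costs are small, mismatch occurs near $Z=0$, where $f(z)\approx z$. Over a job spell the drift is negligible and the density of $Z$ is nearly flat. This suggests the following problem, in which we allow any $r\ge0$. Section 6 makes the connection rigorous.

**Problem 3.1.** Let $I$ be a compact time interval. An agent's state is a Brownian motion without drift, started from $z$ at the left endpoint of $I$. She chooses her first job at no cost. Let $\ell_I(z;\phi)$ be the infimum of $F+M$ on $I$, with $f(z)$ replaced by $z$ and with discounting to the left endpoint. Find
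$$\mathsf L_I(\phi)=\int_{\mathbb R}\ell_I(z;\phi)\,dz.$$

A *policy* is a measurable family of strategies indexed by $z$. We write $\mathsf F$ and $\mathsf M$ for its fees and mismatch integrated over $z$. Keeping the initially better job gives the integrable bound
$$\ell_I(z;\phi)\le\int_0^{|I|}\mathbb E(|z|+B_u)^-du. \tag{3.1}$$
Moreover, $\mathsf L_I$ is nondecreasing and concave in $\phi$.

**Lemma 3.1.**

(i) *Let $\mathsf L_I^N$ be the value when switching is allowed only at the points that divide $I$ into $N$ equal parts. Then $\mathsf L^N_I(\phi)\to\mathsf L_I(\phi)$.*

(ii) *If $r=0$, then for adjacent intervals $I,I'$ and $\alpha>0$,*
$$\mathsf L_{I\cup I'}\ge\mathsf L_I+\mathsf L_{I'},\qquad \mathsf L_{\alpha^2I}\big(\alpha^3\phi(\cdot/\alpha^2)\big)=\alpha^4\mathsf L_I(\phi). \tag{3.2}$$

*Proof.* Given $\eta$, hold the job $\eta_{t_n+}$ on each grid interval $(t_n,t_{n+1}]$. Each new switch corresponds to a distinct switch of $\eta$ in the same direction during the preceding grid interval. Since $e^{-rt}\phi_i(t)$ is continuous and positive, the fees grow by a factor of at most $1+o(1)$. The mismatch converges by dominated convergence. Thus the individual values converge, and (3.1) allows us to integrate over $z$.

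For superadditivity, restrict a strategy to $I$ and to $I'$, condition on the past at their common endpoint, and use the invariance of Lebesgue measure. The last identity is Brownian scaling. ∎

## 4. A Double Obstacle Problem with Finitely Many Switching Dates

In this section, $I=[0,T]$ and switching is restricted to dates $0=t_0<t_1<\dots<t_N=T$. We express the fees and the mismatch through a single reflected process.

### 4.1. Threshold policies

Fix $a_0\in\mathbb R$ and thresholds $-\infty\le a_n\le b_n\le\infty$ for $1\le n<N$. The associated *threshold policy* starts in job $1$ exactly when $z<a_0$. At $t_n$ it takes job $1$ if $Z_{t_n}<a_n$, takes job $0$ if $Z_{t_n}>b_n$, and otherwise keeps the current job.

Let $\Pi_n$ be the projection onto $[a_n,b_n]$. Define a right-continuous process $R$ by
$$R_0=a_0,\qquad dR_t=dB_t\ \text{ between the dates},\qquad R_{t_n}=\Pi_nR_{t_n-}.$$
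Put $\rho(t,z)=\mathbb P(R_t>z)$. Between the dates, $R_t$ has the density $\pi=-\partial_z\rho$.

**Lemma 4.1.** *Between the dates, $\rho(t,\cdot)$ is the density of agents in job $1$. Moreover, with $\Delta R_n=R_{t_n}-R_{t_n-}$,*
$$\mathsf M=\frac12\int_0^Te^{-rt}\,\mathbb ER_t^2\,dt,\qquad \mathsf F=\sum_{n=1}^{N-1}e^{-rt_n}\,\mathbb E\big[\phi_1(t_n)(\Delta R_n)^-+\phi_0(t_n)(\Delta R_n)^+\big].$$

*Proof.* The density of all agents is identically $1$. Both $\rho$ and the density of agents in job $1$ start from $\mathbf 1_{\{z<a_0\}}$ and solve the heat equation between the dates. At $t_n$, both are reset to $1$ below $a_n$ and to $0$ above $b_n$. Hence they coincide.

The mass leaving job $1$ at $t_n$ is $\int_{b_n}^\infty\rho(t_n-,z)dz=\mathbb E(\Delta R_n)^-$, and the other direction is symmetric. Finally, $\int(z^+\rho+z^-(1-\rho))dz=\frac12\mathbb ER_t^2$. ∎

From now on the thresholds are finite unless stated otherwise. Let $q$ be the solution of
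$$\partial_tq-\tfrac12\partial_{zz}q=\pi\ \text{ between the dates},\qquad q(0,\cdot)=0,\qquad q(t_n,\cdot)=\mathbf 1_{(a_n,b_n)}\,q(t_n-,\cdot). \tag{4.1}$$
Explicitly, if $s=t-t_n\in(0,t_{n+1}-t_n)$ and $G_s$ is the Gaussian kernel, then
$$q(t,\cdot)=G_s*q(t_n,\cdot)+s\,\pi(t,\cdot)\ge0.$$

For a function $u(t,z)$ we write $\bar u(z)=\int_0^Te^{-rt}u(t,z)dt$. The variables $R_{t_n}$ are bounded, and the functions $q(t_n,\cdot)$ are bounded with compact support. Hence $\pi$, $q$ and $|\partial_zq|$ are at most $Cs^{-1/2}e^{-cz^2}$. It follows that $\bar\rho,\bar q\in C^1(\mathbb R)$, that $\bar\rho'=-\bar\pi$, and that $\bar\pi,\bar q,\bar q'$ have Gaussian decay.

### 4.2. An identity for the optimal fees

Let $v(t,z)$ be the minimal remaining loss in job $1$ minus that in job $0$. At $t=t_n$ it is evaluated after the decision. Backward induction gives the discrete counterpart of the double obstacle problem in [7]:
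$$\begin{cases}\partial_tv+\frac12\partial_{zz}v-rv+z=0&\text{between the dates},\\ v(t_n-,\cdot)=\max\{-\phi_0(t_n),\min\{v(t_n,\cdot),\phi_1(t_n)\}\},&1\le n<N,\\ v(T-,\cdot)=0.\end{cases} \tag{4.2}$$

Each $v(t_n,\cdot)$ is the sum of a positive multiple of $z$ and a smooth, bounded, nondecreasing function. The optimal policy is therefore the threshold policy determined by
$$v(0,a_0)=0,\qquad v(t_n,a_n)=-\phi_0(t_n),\qquad v(t_n,b_n)=\phi_1(t_n).$$
With these thresholds,
$$v(t_n-,z)=v(t_n,\Pi_nz). \tag{4.3}$$

**Lemma 4.2.** *For the optimal threshold policy, $\mathsf F=\int_{\mathbb R}\bar q\,dz-2\mathsf M$.*

*Proof.* Differentiating (4.2) and (4.3) gives
$$\partial_zv(t,z)=\int_t^Te^{-r(s-t)}\,\mathbb P\big(z+B_{t_k-t}\in(a_k,b_k)\text{ for all }t_k\in(t,s]\big)\,ds.$$
In particular $0\le\partial_zv\le T$. Duhamel's formula for (4.1) involves the same killed Brownian motion, so Tonelli's theorem yields
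$$\int_0^Te^{-rt}\,\mathbb E\,\partial_zv(t,R_t)\,dt=\int_{\mathbb R}\bar q\,dz.$$

Now apply Itô's formula to $e^{-rt}R_tv(t,R_t)$, which vanishes at $t=0$ and at $t=T$. Between the dates its drift is $e^{-rt}(\partial_zv(t,R_t)-R_t^2)$. By (4.3), the process $v(t,R_t)$ does not jump. The jump of the product at $t_n$ is therefore
$$e^{-rt_n}v(t_n,R_{t_n})\Delta R_n=-e^{-rt_n}\big[\phi_1(t_n)(\Delta R_n)^-+\phi_0(t_n)(\Delta R_n)^+\big].$$
Taking expectations and using Lemma 4.1 proves the identity. ∎

## 5. Analysis of the Loss

### 5.1. An estimate for arbitrary boundaries

By Lemma 4.2, it remains to bound $\int\bar q$ by the second moment of $\bar\pi$. We show that $\bar q$ lies above each of its tangent parabolas with second derivative $-2\bar\pi$. Optimality of the thresholds plays no role here.

**Lemma 5.1.** *For any dates, any finite thresholds and all $c,z\in\mathbb R$,*
$$\bar q(c)\ge\bar q(z)+(c-z)\bar q'(z)-(c-z)^2\bar\pi(z). \tag{5.1}$$

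*Proof.* Translating or reflecting all the thresholds translates or reflects $\pi$ and $q$. We may therefore assume that $c=0<z$.

Let $\vartheta(t,|x|)$ be the bounded radial function on $\mathbb R^3$ defined as follows. It starts from $\mathbf 1_{\{|x|<a_0\}}$ and solves $\partial_t\vartheta=\frac12\Delta_x\vartheta$ between the dates. At $t_n$ it is reset to $1$ for $|x|\le a_n$ and to $0$ for $|x|\ge b_n$. Gaussian convolution and these resets both preserve the class of radially nonincreasing functions with values in $[0,1]$. Hence $\bar\vartheta$ is nonincreasing on $(0,\infty)$.

On the half-line $z\ge0$, set
$$g=q-z(\rho-\vartheta).$$
With $\mathcal H=\partial_t-\frac12\partial_{zz}$, we have between the dates
$$\mathcal Hq=\pi,\qquad \mathcal H(z\rho)=-\partial_z\rho=\pi,\qquad \mathcal H(z\vartheta)=0.$$
Thus $\mathcal Hg=0$. The functions $\rho$ and $\vartheta$ have the same initial values and the same resets. Consequently, up to null sets in $z$,
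$$g(0,\cdot)=0,\qquad g(t_n,\cdot)=\mathbf 1_{(a_n,b_n)}\,g(t_n-,\cdot).$$
Also $g(t,0)=q(t,0)\ge0$, and $g$ grows at most linearly. The maximum principle on the half-line, applied on successive time intervals, gives $g\ge0$.

Let $\psi\ge0$ be smooth with compact support in $(0,\infty)$. Integration by parts in time gives
$$\tfrac12\langle\bar g,\psi''\rangle=r\langle\bar g,\psi\rangle+\sum_{n=1}^{N-1}e^{-rt_n}\langle g(t_n-)-g(t_n),\psi\rangle+e^{-rT}\langle g(T-),\psi\rangle\ge0.$$
So $\bar g$ is convex on $(0,\infty)$, and $\bar g(0+)=\bar q(0)$. Therefore
$$\frac{\bar q(z)-\bar q(0)}{z}-\bar\rho(z)=\frac{\bar g(z)-\bar g(0+)}{z}-\bar\vartheta(z)$$
is nondecreasing in $z>0$. Differentiating the left-hand side gives
$$z\bar q'(z)-\bar q(z)+\bar q(0)+z^2\bar\pi(z)\ge0,$$
which is (5.1). ∎

### 5.2. The two-to-one inequality

We now combine the two previous lemmas and remove the restriction on the switching dates.

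**Theorem 5.2 (Two-to-one inequality).** *Consider Problem 3.1 with any $r\ge0$, any interval $I$ and any schedule satisfying Assumption 2.1.*

(a) *The function $\lambda\mapsto\lambda^{-2/3}\mathsf L_I(\lambda\phi)$ is nonincreasing on $(0,\infty)$.*

(b) *Every optimal policy satisfies $\mathsf F\le2\mathsf M$.*

*Proof.* Consider first the problem on a grid, with its optimal threshold policy. Taking $c=-z$ in (5.1) gives
$$\bar q(-z)\ge\bar q(z)-2z\bar q'(z)-4z^2\bar\pi(z).$$
Integrate over $\mathbb R$. Since $\int z\bar q'=-\int\bar q$, we obtain
$$\int\bar q\,dz\le2\int z^2\bar\pi\,dz=4\mathsf M.$$
Lemma 4.2 now yields $\mathsf F\le2\mathsf M$.

Let $\mathsf F_\lambda$ and $\mathsf M_\lambda$ belong to the optimal grid policy for the costs $\lambda\phi$. Then
$$\mathsf L^N_I(\lambda'\phi)\le\mathsf M_\lambda+(\lambda'/\lambda)\mathsf F_\lambda\qquad(\lambda'>0),$$
with equality at $\lambda'=\lambda$. The concave function $\lambda\mapsto\mathsf L_I^N(\lambda\phi)$ is locally Lipschitz. At its points of differentiability,
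$$\lambda\frac{d}{d\lambda}\mathsf L_I^N(\lambda\phi)=\mathsf F_\lambda\le\frac23\mathsf L_I^N(\lambda\phi).$$
This proves (a) on the grid, and Lemma 3.1(i) gives (a).

For an optimal policy and $0<\mu<1$, part (a) implies
$$\mathsf M+\mathsf F\le\mu^{-2}\mathsf L_I(\mu^3\phi)\le\mu^{-2}(\mathsf M+\mu^3\mathsf F).$$
Thus $\mathsf F\le(1+\mu)\mu^{-2}\mathsf M$. Letting $\mu\uparrow1$ proves (b). ∎

### 5.3. A rule that ignores future costs

The *myopic policy* starts in job $1$ exactly when $z<0$. It moves to job $0$ when $Z_t\ge h(t)$ and to job $1$ when $Z_t\le-h(t)$. It uses only the current round-trip cost.

We shall also use the classical solution for frozen costs [3, 11]. For constants $\phi_0,\phi_1>0$, define $V\in C^2(\mathbb R)$ by $V(0)=0$ and
$$V'(z)=h^2\hat z-\tfrac13\hat z^3+\tfrac12(\phi_1-\phi_0),\qquad \hat z=\max\{-h,\min\{z,h\}\}.$$
Then
$$-\phi_0\le V'\le\phi_1,\qquad V''+z^2=\max\{h^2,z^2\}. \tag{5.2}$$
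Moreover $V'=\phi_1$ on $[h,\infty)$ and $V'=-\phi_0$ on $(-\infty,-h]$.

**Theorem 5.3 (Sharp upper bound).** *In Problem 3.1 on $I=[0,T]$, with $r\ge0$ and under Assumption 2.1,*
$$\mathsf L_I(\phi)\le(\mathsf F+\mathsf M)_{\rm myopic}\le\frac12\int_0^Te^{-rt}h(t)^2dt=\lim_{\lambda\downarrow0}\lambda^{-2/3}\mathsf L_I(\lambda\phi). \tag{5.3}$$
*For optimal policies under the costs $\lambda\phi$, we have $\mathsf F/\mathsf M\to2$ as $\lambda\downarrow0$.*

*Proof.* We first estimate the myopic fees. The population is invariant under $(Z,\eta)\mapsto(-Z,1-\eta)$, so switches in the two directions have the same intensity. Each switch may thus be charged
$$\tfrac12(\phi_0(t)+\phi_1(t))=\tfrac23h(t)^3=\tfrac23|Z_t|^3.$$
The bounded nonnegative process
$$\Xi_t=\tfrac23\big((Z_t^+)^3\eta_t+(Z_t^-)^3(1-\eta_t)\big)$$
starts from zero, has drift $2(Z_t^+\eta_t+Z_t^-(1-\eta_t))$, and drops by $\frac23|Z_t|^3$ at each switch. Itô's formula for $e^{-rt}\Xi_t$ gives $\mathsf F\le2\mathsf M$.

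Next, let $\rho(t,z)$ be the density of myopic agents in job $1$, and fix $z>0$. By reversibility of Lebesgue measure, the past of an agent found at $(t,z)$ is a Brownian motion $\check B$ started from $z$. Let $\tau$ be its hitting time of $0$. The strong Markov property at $\tau$ and symmetry give
$$\rho(t,z)=\tfrac12\,\mathbb P\big(\tau<t,\ \check B_u<h(t-u)\text{ for all }u\le\tau\big).$$
Let $m$ be the maximum of $\check B$ on $[0,\tau]$, attained at time $\sigma$. The event above implies $\sigma<t$ and $m<h(t-\sigma)$. Substituting $s=t-\sigma$ path by path, we find
$$\bar\rho(z)\le\frac12\int_0^Te^{-rs}\,\mathbb P(m<h(s))\,ds=\frac12\int_0^Te^{-rs}\Big(1-\frac z{h(s)}\Big)^+ds.$$
Hence $\mathsf M=2\int_0^\infty z\bar\rho\,dz\le\frac16\int_0^Te^{-rs}h^2ds$. This proves the inequalities in (5.3), and the upper bound for the limit.

For the lower bound we may assume $\phi\in C^1$, by approximation from below. Let $V^\lambda(t,\cdot)$ be the function $V$ for the costs $\lambda\phi(t)$. Then $|V^\lambda|+|\partial_tV^\lambda|\le C\lambda|z|$. Fix $\delta>0$ and $\chi\in C_c^1((0,T))$ with $0\le\chi\le1-\delta$.

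Take an optimal grid policy for $\lambda\phi$ and apply Itô's formula to $e^{-rt}\chi(t)V^\lambda(t,R_t)$. By (5.2) and Lemma 4.1, the expected jumps sum to at least $-\mathsf F$. Consequently,
$$\mathsf L^N_I(\lambda\phi)\ge\int_0^Te^{-rt}\,\mathbb E\Big[\frac\chi2\big(\partial_{zz}V^\lambda+R_t^2\big)+\frac\delta2R_t^2-C\lambda|R_t|\Big]dt\ge\frac{\lambda^{2/3}}2\int_0^Te^{-rt}\chi h^2dt-C'\lambda^2,$$
where $C'$ is independent of $N$ and $\lambda$. Let $N\to\infty$, then $\lambda\downarrow0$, and finally $\chi\uparrow1$.

For the last assertion, an optimal policy for $\lambda\phi$ satisfies
$$\mathsf L_I(\mu\lambda\phi)\le\mathsf L_I(\lambda\phi)+(\mu-1)\mathsf F\qquad(\mu>0). \tag{5.4}$$
By (5.3), every limit point of $\mathsf F/\mathsf L_I(\lambda\phi)$ is a supergradient of $\mu\mapsto\mu^{2/3}$ at $\mu=1$. It therefore equals $2/3$. ∎

### 5.4. Seasonal costs

Let $\varphi=(\varphi_0,\varphi_1)$ be continuous, positive and $1$-periodic. Let $h_\varphi$ be the associated function $h$, and put
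$$h_*=\big(\tfrac34(\min\varphi_0+\min\varphi_1)\big)^{1/3}.$$

**Theorem 5.4 (Monotonicity in frequency).** *Let $r=0$. For every frequency $\varsigma>0$, the limit*
$$H(\varsigma)=\lim_{|I|\to\infty}|I|^{-1}\mathsf L_I\big(\varphi(\varsigma\,\cdot)\big)$$
*exists, uniformly in the position of $I$. The function $H$ is locally Lipschitz and nonincreasing, with*
$$H(0+)=\frac12\int_0^1h_\varphi^2\,dt,\qquad H(\infty)=\frac12h_*^2.$$

*Proof.* By (3.2), (5.3) and Fekete's lemma, the limit exists along whole numbers of periods and equals the supremum. A general interval lies between two such intervals whose lengths differ by at most two periods, which gives the uniform limit.

With $\lambda=\varsigma^{3/2}$, the scaling in (3.2) gives
$$H(\varsigma)=\lambda^{-2/3}\lim_{n\to\infty}\frac{\mathsf L_{[0,n]}(\lambda\varphi)}n=\lambda^{-2/3}\sup_n\frac{\mathsf L_{[0,n]}(\lambda\varphi)}n.$$
Theorem 5.2(a) shows that $H$ is nonincreasing. The limit in $n$ is concave in $\lambda$, so $H$ is locally Lipschitz. The value of $H(0+)$ follows from (5.3), using $n=1$ for the lower bound.

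For constant costs, $H$ does not depend on $\varsigma$ and thus equals $H(0+)$. Comparison with the constant costs $\min\varphi_i$ gives $H\ge\frac12h_*^2$.

For the upper bound at infinity, consider the following threshold policy on $[0,S]$, with $a_0=0$. Once per period, at a minimum of $\varphi_1(\varsigma\,\cdot)$, set $b_n=h_*$. Once per period, at a minimum of $\varphi_0(\varsigma\,\cdot)$, set $a_n=-h_*$. All other thresholds are infinite.

Let $V$ correspond to the minimal costs. The expected jumps of $V(R)$ sum to exactly $-\mathsf F$, so Itô's formula and (5.2) give
$$\mathsf F+\mathsf M=\frac12\int_0^S\mathbb E\max\{h_*^2,R_t^2\}\,dt-\mathbb EV(R_S).$$
Here $|R_t|$ is at most $h_*$ plus the oscillation of $B$ over the last period. Dividing by $S$ and letting $S\to\infty$ yields $H(\varsigma)\le\frac12h_*^2+O(\varsigma^{-1/2})$ as $\varsigma\to\infty$. ∎

## 6. Fees and Mismatch of the Optimal Strategies

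We return to Problem 2.1. In this section, $\mathsf L_I$ and $\ell_I$ refer to Problem 3.1 with $r=0$. Unless stated otherwise, constants depend only on $r,\nu,\varrho,T$. In particular, they do not depend on $j$, $z$ or $\phi$.

Let $p(t,\cdot)$ be the density of $Z_t$ and put
$$\omega(t)=e^{-rt}p(t,0)=\frac{e^{-rt}}{\sqrt{2\pi t}}\exp\Big(-\frac{(z+\nu t)^2}{2t}\Big).$$
For $0<t\le T$ we have
$$p\le Ct^{-1/2},\qquad|\partial_xp|\le Ct^{-1},\qquad|\omega'|\le Ct^{-3/2}. \tag{6.1}$$

For small $\epsilon>0$, divide $[0,T]$ into $K=\lceil T\epsilon^{-1/3}\rceil$ intervals $I_k=[s_k,s_{k+1}]$, $0\le k<K$, of equal length $\Delta$. Set
$$\delta=\epsilon^{1/6}\log(1/\epsilon),\qquad E_\epsilon=\epsilon^{5/6}\log^2(1/\epsilon).$$

**Lemma 6.1.** *For all sufficiently small $\epsilon$ and every schedule satisfying Assumption 2.1 with $\phi_0,\phi_1\le\epsilon$,*
$$\Big|\Lambda(\phi)-\sum_{k=1}^{K-1}\omega(s_k)\mathsf L_{I_k}(\phi)\Big|\le CE_\epsilon.$$

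*Proof.* Let $\tilde\ell_k(x)$ be the minimal loss on $I_k$ in the original model, discounted to $s_k$, when $Z_{s_k}=x$ and the first job is free. Since $\delta^2/\Delta\ge\log^2(1/\epsilon)$, the probability that $Z$ moves by $\delta$ during one interval is $O(\epsilon^m)$ for every $m$. The same holds without drift.

*Step 1: one interval.* For $|x|>\delta$, keep the initially better job. The Cauchy–Schwarz inequality, the monotonicity of $f$ and (3.1) give
$$\sup_{|x|>\delta}\tilde\ell_k(x)+\int_{|x|>\delta}\ell_{I_k}(x)\,dx\le C\epsilon^2.$$

For $|x|\le\delta$, take a strategy in either model and cancel all its switches from the first exit of $Z$ from $(-2\delta,2\delta)$ onward. Before this exit, the Girsanov density, the discount factor and the ratio $f(Z)/Z$ all lie in $[e^{-C\delta},e^{C\delta}]$. The expected loss after the exit is at most $C\epsilon^2$ in both models. Hence
$$\tilde\ell_k\le e^{C\delta}\ell_{I_k}+C\epsilon^2,\qquad\ell_{I_k}\le e^{C\delta}\tilde\ell_k+C\epsilon^2\qquad\text{on }[-\delta,\delta].$$

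By (5.3), $\mathsf L_{I_k}\le C\epsilon^{2/3}\Delta$. Together with (6.1), these estimates show that for $k\ge1$,
$$\big|e^{-rs_k}\mathbb E\tilde\ell_k(Z_{s_k})-\omega(s_k)\mathsf L_{I_k}\big|\le C\delta\epsilon^{2/3}\Delta s_k^{-1}+C\epsilon^2s_k^{-1/2}.$$
The right-hand sides sum to at most $CE_\epsilon$. It remains to compare $\Lambda$ with
$$\Sigma=\sum_{k\ge1}e^{-rs_k}\mathbb E\tilde\ell_k(Z_{s_k}).$$

*Step 2: joining the intervals.* Conditioning at the times $s_k$ gives $\Lambda\ge\Sigma$. For the reverse inequality we construct a strategy.

On $I_0$, use the constant thresholds $\pm\epsilon^{1/3}$. Mismatch then occurs only when $|Z|\le\epsilon^{1/3}$, so by (6.1) it is at most $C\epsilon^{2/3}\sqrt\Delta$. By the upcrossing inequality, the expected number of switches is at most $2+C\epsilon^{-1/3}\sqrt\Delta$. The loss on $I_0$ is therefore $O(\epsilon^{5/6})$.

On $I_k$ with $k\ge1$, keep the initially better job if $|Z_{s_k}|>\delta$. Otherwise use an $\epsilon^2$-optimal strategy for $\tilde\ell_k(Z_{s_k})$. A measurable choice is possible, because the loss of a strategy depending only on the Brownian increments is Lipschitz in $x\in[-\delta,\delta]$, uniformly in the strategy.

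Joining these strategies may require one extra switch at each $s_k$. For $k\ge2$, none is needed if $|Z_{s_k}|>2\delta$ and $|Z_{s_k}-Z_{s_{k-1}}|\le\delta$. The extra fees are thus at most
$$\epsilon+C\epsilon\sum_{k\ge2}\big(\delta s_k^{-1/2}+\epsilon^2\big)\le C\epsilon\delta/\Delta\le CE_\epsilon.$$
This proves $\Lambda\le\Sigma+CE_\epsilon$. ∎

The exact inequalities of Section 5 can now be applied on each interval.

**Theorem 6.2 (Uniform bounds for the agent).** *There are $C,\epsilon_*>0$, depending only on $r,\nu,\varrho,T$, with the following property. Let $\epsilon\le\epsilon_*$, and let $\phi$ satisfy Assumption 2.1 with $\phi_0,\phi_1\le\epsilon$. Then, for every initial state and job,*
$$\Lambda(\phi)\le\frac12\int_0^T\omega(t)h(t)^2dt+C\epsilon^{5/6}\log^2(1/\epsilon), \tag{6.2}$$
*and every optimal strategy satisfies*
$$F\le2M+C\epsilon^{3/4}\log(1/\epsilon). \tag{6.3}$$

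*Proof.* By (6.1), $\sum_{k\ge1}\int_{I_k}|\omega-\omega(s_k)|\,dt\le C\sqrt\Delta$. Lemma 6.1 and (5.3) then give (6.2). In particular, $M\le\Lambda\le C\epsilon^{2/3}$ for an optimal strategy.

For $\frac12\le\mu<1$, apply Lemma 6.1 to $\phi$ and to $\mu^3\phi$ with the same partition. Theorem 5.2(a) yields
$$M+F\le\mu^{-2}\Lambda(\mu^3\phi)+CE_\epsilon\le\mu^{-2}(M+\mu^3F)+CE_\epsilon.$$
Hence
$$F\le\frac{1+\mu}{\mu^2}M+\frac{CE_\epsilon}{1-\mu}\le2M+C(1-\mu)\epsilon^{2/3}+\frac{CE_\epsilon}{1-\mu}.$$
Choosing $1-\mu=\epsilon^{1/12}\log(1/\epsilon)$ proves (6.3). ∎

Finally, we show that these bounds are sharp and that seasonal costs can make them strict at leading order.

**Theorem 6.3 (Seasonal costs).** *Fix $j$, $z$ and $\varsigma>0$. Let $\varphi$ and $H$ be as in Theorem 5.4, and set $\phi^\epsilon(t)=\epsilon\,\varphi(\varsigma\epsilon^{-2/3}t)$. Then, as $\epsilon\downarrow0$,*
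$$\epsilon^{-2/3}\Lambda(\phi^\epsilon)\to H(\varsigma)\int_0^T\omega\,dt.$$
*If $H$ is differentiable at $\varsigma$, the optimal strategies satisfy*
$$\frac{F}{F+M}\to\frac23\Big(1+\frac{\varsigma H'(\varsigma)}{H(\varsigma)}\Big).$$
*For constant $\varphi$ this limit is $2/3$. For nonconstant $\varphi$ it is smaller than $2/3$ for a set of frequencies of positive measure.*

*Proof.* Use Lemma 6.1 with the bound $\epsilon\max_{i,t}\varphi_i(t)$. By (3.2) and Theorem 5.4,
$$\mathsf L_{I_k}(\phi^\epsilon)=\epsilon^{4/3}\mathsf L_{\epsilon^{-2/3}I_k}\big(\varphi(\varsigma\,\cdot)\big)=\epsilon^{2/3}\Delta\,\big(H(\varsigma)+o(1)\big)$$
uniformly in $k$. Summation gives the first limit.

The same limit, applied with level $\mu\epsilon$ and frequency $\mu^{2/3}\varsigma$, gives
$$\frac{\Lambda(\mu\phi^\epsilon)}{\Lambda(\phi^\epsilon)}\to\frac{\mu^{2/3}H(\mu^{2/3}\varsigma)}{H(\varsigma)}.$$
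As in (5.4), every limit point of $F/\Lambda(\phi^\epsilon)$ is a supergradient of the right-hand side at $\mu=1$. This proves the second limit.

If $\varphi$ is constant, so is $H$. Otherwise $H(0+)>H(\infty)$. Since $H$ is locally Lipschitz, $H'<0$ on a set of positive measure. ∎

**Remark 6.1.** Fix $z$ and $\alpha\in(0,1)$, and consider schedules with $\alpha\epsilon\le\phi_i\le\epsilon$. Comparison with constant costs in Theorem 6.3 gives $\Lambda\ge c\,\epsilon^{2/3}$ for small $\epsilon$, with $c=c(z,\alpha)>0$. By (6.3), the fees are then at most a fraction $2/3+o(1)$ of the loss, uniformly over all such schedules. Constant costs attain this fraction.

**Remark 6.2.** Whenever the duality theorem [7, Theorem 6.1] applies, the agent's optimal job process solves Problem 2.1 at the optimal multiplier. Theorem 6.2 is uniform in $z$, so it covers every admissible initial wealth.

**Remark 6.3.** For a single agent some error term in (6.3) is necessary. If she starts in the wrong job far from $x^*$, she pays a fee and incurs almost no mismatch. We do not claim that the error exponents in Theorem 6.2 are optimal. The inequalities without error terms are proved only for Problem 3.1.

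## References

[1] J. Cai, M. Rosenbaum and P. Tankov, *Asymptotic lower bounds for optimal tracking: a linear programming approach*, Ann. Appl. Probab., 27 (2017); arXiv:1510.04295.

[2] K. Chen, G. Ha and J. Jeon, *Renting, owning, and moving: housing tenure choice with transaction costs*, arXiv:2611.03202, 2026.

[3] A. Dixit, *Analytical approximations in models of hysteresis*, Rev. Econom. Stud., 58 (1991), pp. 141–151.

[4] B. Djehiche, S. Hamadène and A. Popier, *A finite horizon optimal multiple switching problem*, SIAM J. Control Optim., 48 (2009); arXiv:0707.2663.

[5] X. Guo and P. Tomecek, *Connections between singular control and optimal switching*, SIAM J. Control Optim., 47 (2008), pp. 421–443.

[6] G. Ha and J. Jeon, *Consumption and investment with multiple job-switching opportunities*, arXiv:2611.00900, 2026.

[7] G. Ha, J. Jeon and J. Ok, *Finite-horizon optimal consumption and investment with time-varying job-switching costs*, arXiv:2603.08050, 2026.

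[8] K. Janeček and S. E. Shreve, *Asymptotic analysis for optimal investment and consumption with transaction costs*, Finance Stoch., 8 (2004), pp. 181–206.

[9] J. Kallsen and J. Muhle-Karbe, *The general structure of optimal investment and consumption with small transaction costs*, Math. Finance, 27 (2017); arXiv:1303.3148.

[10] S. Liu, Y. Lou, R. Peng and M. Zhou, *Monotonicity of the principal eigenvalue for a linear time-periodic parabolic operator*, Proc. Amer. Math. Soc., 147 (2019), pp. 5291–5302.

[11] L. C. G. Rogers, *Why is the effect of proportional transaction costs $O(\delta^{2/3})$?*, in Mathematics of Finance, Contemp. Math. 351, AMS, 2004, pp. 303–308.

[12] D. Siegmund, *The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes*, Ann. Probab., 4 (1976), pp. 914–924.

[13] J. Stubbe, *Universal monotonicity of eigenvalue moments and sharp Lieb–Thirring inequalities*, J. Eur. Math. Soc., 12 (2010), pp. 1347–1353.

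[14] Z. Yang and J. Jeon, *A problem of finite-horizon optimal switching and stochastic control for utility maximisation*, Finance Stoch., 30 (2026), pp. 59–118.
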